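# A chord homotopy for mixed complementarity problems whose convergence guarantee is unaffected by linear reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract** Reversing the sign of one equation leaves the solutions of a mixed complementarity problem unchanged, but can send the usual homotopy path to infinity. We show how to continue such a path. Before it leaves a chosen bounded region we switch to a second curve, formed by pairs of points with equal normal map values, and use it to reach another branch of the first homotopy. For a $C^2$ problem and an interior starting point, with probability one over a perturbation, the resulting path either approaches the solution set or yields an explicit obstruction on the boundary of the region. The obstruction is invariant under linear reformulation. For a suitable region and starting point it is absent if some formulation, unknown to the method, satisfies a strict coercivity inequality or is monotone with a nonempty bounded solution set. We also obtain an existence theorem for variational inequalities that contains those of Hartman–Stampacchia and Borsuk. We give no bound on the length of the path.

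## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R^n$ and a box $C=[l,u]$ with $-\infty\le l_i<u_i\le+\infty$, the mixed complementarity problem (MCP) asks for $z\in C$ with
$$0\in f(z)+N_C(z),$$
where $N_C(z)$ is the normal cone. We consider the same problem for any closed convex $C$ with nonempty interior. Let $\pi$ be the projection onto $C$. Throughout, we write
$$x=z+\nu,\qquad z=\pi(x),\qquad \nu\in N_C(z),$$
and similarly for $x'$. Solutions are the projections of the zeros of the normal map $f_C(x)=f(z)+\nu$. When $C$ is polyhedral, $\pi$ is affine on each cell of a polyhedral subdivision of $\mathbb R^n$, the normal manifold [14].

Ferris, Munson and Ralph [10], building on [1, 6, 16], trace the zeros of
$$(1-t)(x-a)+t f_C(x) \tag{1.1}$$
from $t=0$ to $t=1$. They report that success depends heavily on how a model is written, for instance on whether an equation is entered as $f_1=0$ or $-f_1=0$. They close by proposing a better matched homotopy, or automatic reformulation, as future work.

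The difficulty is not numerical. Take $C=\mathbb R^n$ and $f(z)=S(z-z^*)$, with $S$ diagonal and $S_{ii}=\pm1$. If $S_{ii}=-1$ and $a_i\ne z_i^*$, the path of (1.1) escapes to infinity at $t=1/2$. For almost every $a$, only one of the $2^n$ choices of signs works.

We give a single path following method that needs no knowledge of the right formulation. Its convergence hypothesis, the *chord condition*, is unchanged by reordering, negating or linearly recombining the equations, and by certain transformations that vary with $z$. We verify it in three cases, each allowing an unknown linear reformulation:

- a strict coercivity inequality holds relative to the starting point;
- the problem is monotone with a nonempty bounded solution set, the starting point is suitably far from the bounds, and the region is large;
- the leading terms are nondegenerate and odd in the free variables, and the region is large.

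In the last case the topological degree need not be $\pm1$.

The smoothing homotopy of [4], like (1.1), has a guarantee tied to the given formulation. The Newton homotopy, which underlies the PATH solver [8] and Smale's method [17], is insensitive to linear reformulation, but its path can close up into a loop on a coercive problem. Unknown *positive* weights are handled, with polynomial complexity bounds, for some linear complementarity problems in [9] and for harmonic games in [3]. Those results do not concern signs or recombination of equations.

The closest work is path following for Borsuk's antipodal theorem [2, 5, 12, 13]. For $C=\mathbb R^n$ and a ball centered at the starting point, the chord condition is Borsuk's condition, and a comparable guarantee can be obtained from that literature. The idea of comparing $f(x)$ with $f(-tx)$ comes from the degree proof of invariance of domain [7].

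Bounds destroy the symmetry that these arguments use, and passing to the normal map does not restore it. For the coercive problem $f(z)=(z_1+2z_2,\,2z_1+z_2)$ on $\mathbb R^2_+$, we have $f_C(r,-r)=f_C(-r,r)$ for all $r>0$. Our contribution is a condition and a homotopy that work on nonsymmetric sets $C$, together with the proof that they cover the cases above.

Section 2 introduces the chord condition. Section 3 describes the method and proves convergence. Section 4 comments on implementation, and Section 5 treats the problem classes and the existence theorem.

## 2 Background

### 2.1 Formulations and chords

A nonsingular matrix $K$ is *admissible* if $KN_C(z)=N_C(z)$ for all $z\in C$. We then call $Kf$ a *formulation* of $f$. It has the same solutions as $f$.

For a box, let $F$ be the set of indices with both bounds infinite and let $J$ be its complement. Listing $F$ first, every matrix
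$$K=\begin{bmatrix}K_1&0\\K_2&D\end{bmatrix},\qquad K_1\text{ nonsingular},\quad D\text{ positive diagonal},$$
is admissible. Thus the equations may be recombined at will and added to the other rows, and those rows may be rescaled.

Fix a bounded open set $\Omega$ and a point $a\in\Omega\cap\operatorname{int}C$. A *bad chord* is a segment $[z,z']$, with $z\in C\cap\partial\Omega$ and $z'\in C\cap\overline\Omega$, such that
$$f(z)+\nu=\mu f(z')+\nu' \tag{2.1}$$
for some $\nu\in N_C(z)$, $\nu'\in N_C(z')$ and $\mu\ge0$, where $\mu=0$ unless $z'\in\partial\Omega$. By exchanging the ends we may always assume $\mu\le1$.

The *chord condition* holds at $a$ if no bad chord contains $a$. It excludes solutions $z\in\partial\Omega$, since $[z,a]$ would then be bad.

**Lemma 1** *Let $\tilde f(z)=\gamma(z)K(z)f(z)$, where $\gamma(z)>0$ and each $K(z)$ is admissible. Suppose $K(z)=K(z')$ whenever $z,z'\in C\cap\partial\Omega$ and $a\in[z,z']$. Then $f$ and $\tilde f$ have the same bad chords through $a$. In particular, all formulations of $f$ have the same bad chords.*

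**Proof** Multiply (2.1) for $\tilde f$ by $K(z)^{-1}/\gamma(z)$. This matrix preserves both normal cones, and $K(z')=K(z)$ if $\mu>0$. We obtain (2.1) for $f$, with $\mu$ replaced by $\mu\gamma(z')/\gamma(z)$. The converse is symmetric. □

### 2.2 Homotopy mappings and paths

We need the usual general position argument for piecewise smooth homotopies [1, 6]. Let $C$ be polyhedral and let $N$ be $n$ or $2n$. Subdivide $\mathbb R^N\times[0,1]$ by taking products of cells of the normal manifold with $[0,1]$. A cell counts as one of its own faces.

**Lemma 2** *Let $W$ be relatively open in $\mathbb R^N\times[0,1]$ and let $\Theta$ be an open set of parameters. Let $P:W\times\Theta\to\mathbb R^N$ be continuous and agree on each cell with a $C^2$ map. Suppose that at each zero $(p,\theta)$ the derivative of $P$ is onto, taken in $\theta$ and along the face that has $p$ in its relative interior. Then for almost all $\theta$ the zero set of $P(\cdot,\theta)$ is a piecewise $C^2$ one-dimensional manifold. Its boundary consists of the zeros with last coordinate $0$ or $1$.*

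**Proof** Faces have dimension at most $N+1$, so $C^2$ smoothness suffices for the parametrized Sard theorem [6]. For almost all $\theta$, zero is therefore a regular value on the relative interior of every face.

Faces of dimension less than $N$ then contain no zeros, and the zeros inside a cell form a curve. At a zero on a facet, the derivative along the facet is nonsingular, so each adjacent cell contributes exactly one half-arc. There are two adjacent cells, except on the boundary of $\mathbb R^N\times[0,1]$, where there is one. □

A component with a boundary point is either a compact arc with two distinct ends, or a half-open arc that eventually leaves every compact subset of the manifold. Paths may turn back in the homotopy parameter.

## 3 Homotopy method

In this section $C$ is polyhedral, $f$ is $C^2$, and $f(a)\ne0$, since otherwise $a$ is a solution. Let $\Delta$ be the diameter of $\Omega$. Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $a$ lies in $C$.

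Let $\phi:\Omega\to[1,\infty)$ be a $C^2$ function that tends to infinity at $\partial\Omega$. Such a function always exists. For the ball of radius $\rho$ about $a$, take $\phi(z)=\rho^2/(\rho^2-\|z-a\|^2)$. The problems defined by $f$ and $\phi f$ have the same solutions in $\Omega$.

The random parameters are a matrix $B\in\mathbb R^{n\times n}$ and a vector $c$ with $\|c\|<\delta$. Define
$$G(z)=\phi(z)f(z)+B(z-a)-\phi(a)f(a).$$
The normal map $G_C$ is defined on $X=\pi^{-1}(\Omega)$. Let $E$ be its set of zeros, so that $a\in E$. Since $a$ is interior to $C$, we have $\pi(x)=a$ only for $x=a$.

### 3.1 Main step

The first homotopy is
$$H(x,s)=\phi(z)f(z)+\nu+s\,[B(z-a)-\phi(a)f(a)].$$
Let $Z$ be its zero set in $X\times(0,1]$. The points of $Z$ with $s=1$ are $E\times\{1\}$, and the zeros at $s=0$ give solutions. A *main step* from $e\in E$ follows the component of $Z$ that begins at $(e,1)$.

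For $B=0$ this is the Newton homotopy of $\phi f$. For $B=\beta I$ with $\beta>0$, it describes part of the zero set of (1.1), with anchor $a+\phi(a)f(a)/\beta$ and
$$\frac{t}{1-t}=\frac{\phi(z)}{s\beta}.$$
A path of (1.1) that reaches $\partial\Omega$ with $t<1$ must therefore first return to $s=1$. The next step continues from such a return.

### 3.2 Chord step

The second homotopy has two unknown points:
$$\Psi(x,x',\tau)=\begin{pmatrix}G_C(x)-G_C(x')\\ (1-\tau)z+\tau z'-a-wc\end{pmatrix},\qquad w=\frac{\tau(1-\tau)\|z-z'\|^2}{\Delta^2\,\phi(z)\phi(z')}.$$
The term $wc$ serves only to ensure general position. Apart from it, $\Psi=0$ says that $z$ and $z'$ solve the same perturbed problem and that the chord between them passes through $a$. The chord joins the projections, rather than $x$ and $x'$. This is what accommodates the bounds.

If a zero has $z=z'$, then $w=0$ and hence $x=x'=a$. We discard these trivial zeros. Let $Z'$ be the set of zeros in $X\times X\times[0,1]$ with $z\ne z'$. Its points with $\tau\in\{0,1\}$ are exactly
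$$(a,e,0)\quad\text{and}\quad(e,a,1),\qquad e\in E\setminus\{a\}.$$
The map $\iota(x,x',\tau)=(x',x,1-\tau)$ preserves $Z'$ and has no fixed point there.

A *chord step* from $e\in E\setminus\{a\}$ follows the component of $Z'$ that begins at $(a,e,0)$.

### 3.3 Formal homotopy algorithm

> **Chord homotopy algorithm.**
>
> Let $e=a$.
>
> Repeat:
>
> > Take a main step from $e$. If it ends at $(e',1)$, let $e=e'$.
> >
> > Take a chord step from $e$. If it ends at $(a,e',0)$ or $(e',a,1)$, let $e=e'$.

A step along a half-open arc never ends, and is then the last step. The *path* is the concatenation of the steps. We say that $\phi$ is bounded along the path if $\phi(z)$, and in chord steps also $\phi(z')$, stay bounded.

**Theorem 3** *Let $f$ be $C^2$, $C$ polyhedral, $\Omega$ bounded and open, and $a\in\Omega\cap\operatorname{int}C$ with $f(a)\ne0$. For almost all $(B,c)$ with $\|c\|<\delta$:*

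1. *$Z$ and $Z'$ are piecewise $C^2$ one-dimensional manifolds. The algorithm is well defined and visits no point of $E$ twice.*
2. *If $\phi$ is bounded along the path, there are finitely many steps. The last is a main step on which $x$ is bounded and $s\to0$. Every limit point of $z$ is a solution in $\Omega$, and $z$ converges if one of them is an isolated solution.*
3. *Otherwise, along some sequence of points of the path, the segments $[z,z']$ converge to a bad chord through $a$. Here $z'=a$ in main steps.*
4. *For admissible $K$, replacing $(f,B)$ by $(Kf,KB)$ does not change the curves traced by $(z,s)$ and $(z,z',\tau)$.*

*In particular, if the chord condition holds at $a$, then with probability one the path approaches the solution set as in part 2.*

**Proof** *General position.* For almost all $B$, the matrix $\nabla G(a)=\nabla(\phi f)(a)+B$ is nonsingular. We assume this from now on.

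Since $H(a,s)=(1-s)\phi(a)f(a)$, the only point of $Z$ with $x=a$ is $(a,1)$. Near it, $Z$ is a half-arc by the implicit function theorem. Elsewhere the derivative of $H$ in $B$ is $\dot B\mapsto s\dot B(z-a)$, which is onto. So Lemma 2 applies.

For $\Psi$ on the set where $z\ne z'$, varying $B$ changes only the first block, by $\dot B(z-z')$, and this is onto. If $0<\tau<1$, then $w>0$, and varying $c$ is onto the second block. At a zero with $\tau=0$, we have $x=a\in\operatorname{int}C$, and the derivative of the second block in $x$ is the identity. The case $\tau=1$ is symmetric. Lemma 2 applies again.

Thus $Z$ and $Z'$ are manifolds, with the boundary points listed in Sections 3.1 and 3.2.

*Compactness.* For $\Lambda\ge1$, the set $\{z\in\Omega:\phi(z)\le\Lambda\}$ is compact. On $Z$, the equation $H=0$ bounds $\nu$ over this set, uniformly in $s$. Hence
$$Z_\Lambda=\{(x,s)\in Z:\phi(z)\le\Lambda,\ s\ge1/\Lambda\}$$
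is compact.

We claim that
$$Z'_\Lambda=\{(x,x',\tau)\in Z':\phi(z)\le\Lambda,\ \phi(z')\le\Lambda\}$$
is also compact. On this set $\nu-\nu'=G(z')-G(z)$ is bounded. The segment $[z,z']$ contains $a+wc$, and the ball of radius $\delta$ about this point lies in $C$ because $w\le1/4$. Lemma 6 in the Appendix then bounds $\nu$ and $\nu'$ separately.

Every sequence in $Z'_\Lambda$ therefore has a subsequence converging to a zero of $\Psi$. The limit cannot have $x=x'=a$, because $G_C=G$ is injective near $a$. This proves the claim.

*Part 1.* Suppose the chord step from $e$ ends and returns $e'$. We show that $e'\ne e$.

If the step ends at $(a,e',0)$, this holds because the ends of an arc are distinct. If it ended at $(e,a,1)$, then $\iota$ would map the arc onto itself and exchange its ends. It would then have a fixed point, which is impossible.

Moreover, the chord step from $e'$ returns $e$. In the first case it traverses the same arc backwards. In the second it traverses the image of that arc under $\iota$.

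Now form a graph on $E$. Join two points by a main edge if a compact arc of $Z$ connects them, and by a chord edge if chord steps exchange them. There are no loops. Each vertex meets at most one edge of each kind, and $a$ meets no chord edge.

The algorithm starts at $a$ and alternates between the two kinds of edge, so it follows a simple path in this graph. In particular it never returns to $a$, and each chord step is defined.

*Part 2.* Suppose $\phi\le\Lambda$ along the path. Each chord step stays in the compact set $Z'_\Lambda$, so it ends. The boundary of $Z$ is closed and discrete, so only finitely many of its points lie in $Z_\Lambda$. By part 1 there are finitely many steps, and the last is a main step along a half-open arc.

This arc eventually leaves $Z_{\Lambda'}$ for every $\Lambda'\ge\Lambda$, so $s\to0$. We have seen that $x$ is bounded. Any limit point satisfies $z\in\Omega$ and $\phi(z)f(z)+\nu=0$, so $z$ is a solution. The limit points of a bounded curve form a connected set, which gives the last assertion.

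*Part 3.* Take a sequence of points of the path on which $\phi$ tends to infinity. We may assume that they all lie in $Z$ or all lie in $Z'$. The term $B(z-a)-\phi(a)f(a)$ is bounded on $\Omega$.

In the first case, dividing $H=0$ by $\phi(z)$ gives $f(z)+\nu/\phi(z)\to0$. Apply Lemma 7 of the Appendix with $z'=a$, $\nu'=0$ and $\mu=0$.

In the second case, we may assume by symmetry that $\phi(z)\ge\phi(z')$ and $\phi(z)\to\infty$. Put $\mu=\phi(z')/\phi(z)\le1$. Dividing the first block of $\Psi=0$ by $\phi(z)$ gives
$$f(z)+\frac{\nu}{\phi(z)}-\mu f(z')-\frac{\nu'}{\phi(z)}\to0.$$
The segment $[z,z']$ contains $a+wc$, which tends to $a$, and $\operatorname{dist}(z,\partial\Omega)\to0$. Also $\mu\operatorname{dist}(z',\partial\Omega)\to0$, because $\mu\to0$ along any subsequence on which $z'$ stays away from $\partial\Omega$. Lemma 7 applies again.

*Part 4.* The replacement turns $G$ into $KG$. Apply the homeomorphism $z+\nu\mapsto z+K\nu$ to $x$ and $x'$. It multiplies $H$ and the first block of $\Psi$ by $K$, and leaves the second block unchanged. It therefore carries the old manifolds and steps onto the new ones. □

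## 4 Implementation

Both steps are parametric complementarity problems of the kind traced in [10]. The main step has $n$ variables. The chord step can be written as the problem on $C\times C\times\mathbb R^n$ with function
$$(z,z',y)\mapsto\big(G(z)-y,\ \ G(z')-y,\ \ (1-\tau)z+\tau z'-a-wc\big).$$
Each step begins at a boundary point of its manifold, which determines the direction of travel. No orientation is carried from one step to the next.

The path itself can be made independent of the formulation. Suppose the values of $f$ at $n$ fixed points are the columns of a nonsingular matrix $Y$. Take $B=Y\Xi$, with $\Xi$ Gaussian. Then $B$ has a density, and replacing $f$ by $Kf$ replaces $B$ by $KB$. By part 4 of Theorem 3, all formulations give the same path in the variables $z,z',s,\tau$.

Theorem 3 concerns exact paths. We have not analyzed a discretization or carried out numerical tests.

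## 5 Results

We now verify the chord condition. Write $\Omega_\rho$ for the open ball of radius $\rho$ about $a$. The sets $F$ and $J$ are as in Section 2.1.

**Theorem 4** *Let $C$ be closed and convex, $a\in\operatorname{int}C$, and $f$ continuous. Let $g=Kf$ be any formulation of $f$.*

1. *If $\Omega\ni a$ is bounded and open, and $\langle g(z),z-a\rangle>0$ for all $z\in C\cap\partial\Omega$, then the chord condition holds at $a$.*
2. *Suppose $g$ is monotone on $C$ and the solution set is nonempty and bounded. Suppose also that $2a-v\in C$ for all $v\in C$ in some neighborhood of the solution set. Then the chord condition holds at $a$ on $\Omega_\rho$ for all large $\rho$.*
3. *Let $C$ be a box. Suppose $g_i(z)=h_i(z)+o(\|z\|^{p_i})$ as $\|z\|\to\infty$ in $C$, where $h_i$ is continuous and positively homogeneous of degree $p_i>0$. Suppose $h_F(-d)=-h_F(d)$ whenever $d_J=0$, and that no nonzero recession direction $d$ of $C$ satisfies*
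$$h_F(d)=0,\qquad d_ih_i(d)\le0\quad(i\in J). \tag{5.1}$$
*Then the chord condition holds at $a$ on $\Omega_\rho$ for all large $\rho$.*

*In each case, if $f$ is $C^2$ and $C$ is polyhedral, then either $a$ is a solution or the algorithm applied to $f$ approaches the solution set with probability one.*

**Proof** By Lemma 1 we may work with $g$. Consider a bad chord through $a$ with $\mu\le1$, and write $z'-a=-t(z-a)$ with $t\ge0$. If $t=0$, then $\mu=0$ and $\nu'=0$. When $\Omega=\Omega_\rho$, we have $t\le1$, and $\mu>0$ forces $t=1$.

*Part 1.* Take the inner product of (2.1) with $z-a$. The left side is positive, since $\langle\nu,z-a\rangle\ge0$. On the right, $\langle\nu',z-a\rangle\le0$. If $\mu>0$, then $z'\in\partial\Omega$ and $\langle g(z'),z-a\rangle<0$. So the right side is nonpositive, a contradiction.

*Part 2.* The operator $T=g+N_C$ is maximal monotone. Since $T^{-1}(0)$ is nonempty and bounded, $0$ is interior to the range of $T$ and $T^{-1}$ is locally bounded there [15, Chapter 12].

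The graph of $T$ is closed. Hence there are $\epsilon,R>0$ such that every $p$ with $\|p\|\le\epsilon$ has a preimage $v\in T^{-1}(p)$ with $\|v-a\|\le R$ and $2a-v\in C$. Let $\Gamma$ bound $\|g\|$ on the points of $C$ within distance $R$ of $a$, and take $\rho>R+2\Gamma R/\epsilon$.

For $z\in C\cap\partial\Omega_\rho$, let $v=v(z)$ be such a preimage of $\epsilon(z-a)/\rho$. Monotonicity gives
$$\langle y,z-v\rangle\ge\epsilon(\rho-R)>2\Gamma R\qquad\text{for all }y\in T(z). \tag{5.2}$$

Suppose first that $\mu=0$, so that $\nu'\in T(z)$. If $t=0$, then $\nu'=0$, contrary to (5.2). If $t>0$, then
$$z-v=(1/t-1)(a-z')+\big((2a-v)-z'\big).$$
Both $a$ and $2a-v$ lie in $C$, so $\langle\nu',z-v\rangle\le0$. This also contradicts (5.2).

Now suppose $0<\mu\le1$, so that $z+z'=2a$. Put $y=g(z')+\nu'/\mu$. Then $y\in T(z')$ and $\mu y\in T(z)$, and (5.2) gives $\langle y,z-v\rangle>2\Gamma R$. For $q\in C$, add the monotonicity inequalities for the pairs $(z,q)$ and $(z',q)$ to obtain
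$$\langle y,\ \mu(z-q)+z'-q\rangle\ge2\langle g(q),a-q\rangle. \tag{5.3}$$

If $\mu<1$, choose $q=a+\theta(a-v)$ with $\theta=(1-\mu)/(1+\mu)$. This point lies between $a$ and $2a-v$, so it is in $C$. A direct calculation gives
$$\mu(z-q)+z'-q=-(1-\mu)(z-v).$$
Thus (5.3) yields $(1-\mu)\langle y,z-v\rangle\le2\theta\Gamma R\le2(1-\mu)\Gamma R$, a contradiction.

If $\mu=1$, then (5.3) says that $\langle y-g(q),a-q\rangle\ge0$ for all $q\in C$. Letting $q\to a$ from every direction shows that $y=g(a)$. Adding (5.2) at $z$ and at $z'$ gives
$$\langle g(a),\,2a-v(z)-v(z')\rangle>4\Gamma R.$$
The left side is at most $2\Gamma R$, a contradiction.

*Part 3.* Suppose there are bad chords for a sequence $\rho\to\infty$. Pass to a subsequence on which $\mu\to\bar\mu$ and $(z-a)/\rho\to d$, a unit recession direction. We may also assume that $\mu=0$ throughout or that $\mu>0$ throughout.

For a box, $\nu_F=\nu'_F=0$ and $(\nu_i-\nu'_i)(z_i-a_i)\ge0$ for each $i$. If $\mu=0$ throughout, (2.1) gives $g_F(z)=0$ and $(z_i-a_i)g_i(z)\le0$ for $i\in J$. Dividing by the appropriate powers of $\rho$ and taking limits gives (5.1).

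If $\mu>0$ throughout, both $z$ and $2a-z$ lie in $C$, so $d_J=0$. The equations $g_F(z)=\mu g_F(z')$ give
$$h_F(d)=\bar\mu\,h_F(-d)=-\bar\mu\,h_F(d).$$
Hence $h_F(d)=0$, and (5.1) holds again. Either way we contradict the hypothesis.

The final assertion follows from Theorem 3. □

Part 1 is the strict form of the boundary inequality in [10, Theorem 1], with the reference point used as the starting point. It is needed for only one formulation, which the method never identifies. If $\langle g(z),z\rangle\ge\gamma\|g(z)\|\|z\|>0$ for some $\gamma>0$ and all large $z\in C$, then part 1 applies to every interior $a$ and every large ball.

For a box, the requirement on $a$ in part 2 is met as follows. Put $a_i$ at the midpoint when both bounds are finite. When exactly one is finite, put $a_i$ more than half as far from it as the farthest solution. Free coordinates are arbitrary. This covers the optimality conditions of smooth convex programs with nonempty bounded primal-dual solution sets, whatever signs are given to their equations.

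Part 3 includes all $2^n$ versions of the example in Section 1. It also includes $f(\zeta)=\zeta^3+o(|\zeta|^3)$ in the complex plane, viewed as $\mathbb R^2$. Every formulation of this map has degree $\pm3$ on large circles, so the zero set of (1.1) is unbounded in all of them.

Approximation removes the smoothness and polyhedrality assumptions from the existence statement.

**Corollary 5** *Let $C$ be closed and convex, $f$ continuous, and $\Omega$ bounded and open. If the chord condition holds at some $a\in\Omega\cap\operatorname{int}C$, then $0\in f(z)+N_C(z)$ for some $z\in C\cap\Omega$.*

**Proof** Take polyhedra $C_k$ decreasing to $C$, and smooth maps $f_k\to f$ uniformly on $\overline\Omega$. By Lemma 7, the chord condition holds for $(f_k,C_k)$ when $k$ is large. Theorem 3 gives solutions $z_k\in C_k\cap\Omega$, with $z_k=a$ if $f_k(a)=0$. Any limit point solves the original problem. The chord condition keeps it off $\partial\Omega$. □

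If $C$ is compact and $\Omega\supset C$, the condition is vacuous, and we recover the Hartman–Stampacchia theorem [11]. If $C=\mathbb R^n$ and $\Omega$ is a ball about the origin $a=0$, it says that $f(z)\ne\mu f(-z)$ on the sphere for all $\mu\ge0$. The conclusion is then Borsuk's theorem [5].

Three limitations remain. We have no estimate for the length of the path. We do not treat the non-strict coercivity inequality in general, or an arbitrary reference point different from $a$. Finally, the monotone case requires a bounded solution set.

## Appendix

The first lemma shows that normals at opposite ends of a chord through an interior point cannot cancel.

**Lemma 6** *Let $C$ be closed and convex. Let $z,z'\in C$ with $\|z-z'\|\le\Delta$, and suppose that $C$ contains the closed ball of radius $\delta$ about some $b\in[z,z']$. Then, for $\nu\in N_C(z)$ and $\nu'\in N_C(z')$,*
$$\|\nu\|+\|\nu'\|\le(\Delta/\delta)\,\|\nu-\nu'\|.$$

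**Proof** Testing against the ball gives
$$\langle\nu,z-b\rangle\ge\delta\|\nu\|,\qquad\langle\nu',z'-b\rangle\ge\delta\|\nu'\|.$$
If $z=z'$, both normals vanish. Otherwise let $d=(z-z')/\|z-z'\|$. Then $z-b$ is a multiple of $d$, and $z'-b$ is a multiple of $-d$, with coefficients in $[0,\Delta]$. Hence $\langle\nu,d\rangle\ge\delta\|\nu\|/\Delta$ and $-\langle\nu',d\rangle\ge\delta\|\nu'\|/\Delta$. Adding these inequalities proves the result. □

**Lemma 7** *Let $C_k$ be closed convex sets decreasing to $C$, and let $f_k\to f$ uniformly on $\overline\Omega$, with $f$ continuous. Let $a_k\to a\in\Omega\cap\operatorname{int}C$. Suppose that*
$$z_k,z'_k\in C_k\cap\overline\Omega,\quad a_k\in[z_k,z'_k],\quad \nu_k\in N_{C_k}(z_k),\quad \nu'_k\in N_{C_k}(z'_k),\quad \mu_k\in[0,1],$$
*and that*
$$\operatorname{dist}(z_k,\partial\Omega)\to0,\qquad \mu_k\operatorname{dist}(z'_k,\partial\Omega)\to0,\qquad f_k(z_k)+\nu_k-\mu_kf_k(z'_k)-\nu'_k\to0.$$
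*Then a subsequence of $[z_k,z'_k]$ converges to a bad chord of $(f,C)$ through $a$.*

**Proof** The differences $\nu_k-\nu'_k$ are bounded. For large $k$, a ball of fixed radius about $a_k$ lies in $C\subset C_k$, so Lemma 6 bounds $\nu_k$ and $\nu'_k$. Pass to a subsequence on which $z_k,z'_k,\nu_k,\nu'_k,\mu_k$ converge to $z,z',\nu,\nu',\mu$.

Then $z\in C\cap\partial\Omega$, $z'\in C\cap\overline\Omega$ and $a\in[z,z']$. If $\mu>0$, then $z'\in\partial\Omega$. Since $C\subset C_k$, the inequalities defining the normal cones pass to the limit, giving $\nu\in N_C(z)$ and $\nu'\in N_C(z')$. The last hypothesis gives (2.1). □
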